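# Probability estimation and sampling for sliced low-weight polytopes via a single identity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the counting and sampling theorems of Chandra and Tawarmalani (Math. Program. 196:309–345, 2022). These theorems concern independent Bernoulli variables with rational parameters. The event of interest is defined by one arbitrary integer inequality and a constant number of linear constraints with polynomially bounded integer coefficients. First, we compress the dynamic program for this event by a local rule that merges three consecutive entries when they are nearly equal. Second, we prove one identity for the resulting table. Summed over all points, it gives a deterministic fully polynomial approximation scheme for the probability of the event. Read at one point, it gives the relative error guarantee for a sampler, provided the probability is positive. After set-up, each sample takes a linear number of arithmetic operations and biased coin flips. Finally, we use the same identity to sample exactly from a union of such events that has positive probability.

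**Keywords** Approximate counting and sampling · Knapsack constraints · Dynamic programming · Uncertainty quantification

**Mathematics Subject Classification** 68W25 · 68W20 · 90C39

## 1 Introduction

This paper concerns the estimation of $\Pr(\mathbb X\in S)$ and the sampling of $\mathbb X$ conditioned on $S$. Here, $\mathbb X\in\{0,1\}^m$ has independent coordinates with rational means, and $S$ is a *sliced low-weight polytope* (SLWP), a set defined by a constant number of constraints with small coefficients and one unrestricted inequality. Chandra and Tawarmalani [1] cover the failure scenarios of a network by such sets. Their main result is that an SLWP admits a fully polynomial time approximation scheme (FPTAS) [1, Theorems 2 and 3] and a sampler with small pointwise relative error [1, Theorem 4]. We prove these three theorems together, within the running times they state.

Deterministic schemes for counting knapsack solutions originate in [6, 15]. Product distributions and cardinality constraints are treated in [6], and paths with a second, small budget in [12]. Faster and more involved algorithms for plain knapsack counting appear in [3, 4, 10]. The simplest counting proofs we know are that of Rizzi and Tomescu [14] and the version of Halman's proof [7] in [5, Sect. 3]. They round counts using floating-point numbers or a geometric grid, and then compare the rounded table with the exact one. Sampling takes a further argument. In [6], one constructs a branching program for a superset of the solutions and rejects the excess, so a run can fail. In [1, Appendix J], each transition probability is compared with its exact counterpart. The errors then compound a second time, and the table must be $m$ times finer.

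We keep the principle behind these works, that a bounded monotone sequence of nonnegative integers has few large relative jumps. We simplify the rest in two ways. First, our rounding rule looks at three entries at a time and needs no grid, floating-point layer, or calculus of sum-approximations. It also lets the sampler move through the table without searching. Second, we never introduce the exact table or the exact transition probabilities. We compute the law of the sampler in closed form, and the counting theorem follows because this law has total mass one. For counting alone, the saving over [5, 14] is modest. The main saving is that the sampling theorem needs no error analysis of its own.

Several ideas are borrowed. Keeping a fixed fraction of a list to speed up later searches is the idea of fractional cascading [2]. Telescoping products along a sampled path, and their correction by rejection, appear in [8, 9]. Viewing a rounded computation as an exact one on perturbed data is backward error analysis [16]. We use no result from these works or from [1].

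In Sect. 2, we describe the rounding rule. In Sect. 3, we state the main theorem and the identity behind it, and we recover the theorems of [1] in Sect. 3.1. In Sect. 4, we treat unions of SLWPs. The proofs are in the appendices.

**Notation:** We write $[m]=\{1,\dots,m\}$. The $i^{\text{th}}$ column of a matrix $A$ is $A_i$, and $\mathbb 1_S$ is the indicator function of $S$.

## 2 Overestimating staircases using local flattening

**Definition 1** A *staircase* is a partition of $\mathbb Z$ into finitely many intervals, called *steps*, each carrying a nonnegative integer value. The values are nondecreasing from left to right, and adjacent steps may have equal values. We store a staircase as a sorted list and also regard it as a function on $\mathbb Z$.

**Definition 2** Fix $\rho>1$. Starting from the left, divide the steps of a staircase $h$ into blocks of three, where the final block may be shorter. A block is *flat* if its last value is at most $\rho$ times its first. The *flattening* $h^\flat$ replaces each flat block by a single step that carries the block's last value. Other blocks are left unchanged.

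**Lemma 1** *Let $h$ be a staircase with at most $s$ steps and values at most $M$, where $M\ge1$. Let $\kappa=1+\lfloor\log_\rho M\rfloor$. Then, $h^\flat$ is a staircase with the same maximum as $h$, it satisfies $h\le h^\flat\le\rho h$, and it has at most $\lceil s/3\rceil+2\kappa$ steps.* □

The sum of two staircases with at most $6\kappa$ steps each has at most $12\kappa$ steps. If its values are at most $M$, flattening brings this number back to $4\kappa+2\kappa=6\kappa$. This is the reason for using blocks of three.

## 3 Counting and sampling via a single identity

**Definition 3** An SLWP, which we identify with its binary points, is a set
$$S=\{x\in\{0,1\}^m : Ax\in B,\ w^\intercal x\ge C\}.$$
Here, $t$ is a constant, $A\in\mathbb Z^{t\times m}$ has entries bounded in absolute value by a polynomial in $m$, and $B\subseteq\mathbb Z^t$ is given by a constant number of integer linear equations and inequalities. The data $w\in\mathbb Z^m$ and $C\in\mathbb Z$ are arbitrary. The *width* of this description is $W=\prod_{l=1}^t\big(1+\sum_{i=1}^m|A_{li}|\big)$.

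This definition includes the constraints $Ax=b$ of [1, Theorem 3] and $Ax\le b$ of [1, Theorem 4]. We work in the setting of those theorems.

**(A1)** The coordinates of $\mathbb X$ are independent, and $\Pr(\mathbb X_i=1)=a_i/n_i$ for integers $0\le a_i\le n_i$ with $n_i\geq 1$. We let $\mathcal T\ge\max\{2,n_1,\dots,n_m\}$.

**(A2)** An arithmetic operation, a comparison, a memory access, and a coin flip with a given rational bias each take unit time.

Let $\mu_i(1)=a_i$, $\mu_i(0)=n_i-a_i$, $\mu(x)=\prod_i\mu_i(x_i)$, and $\mu(S)=\sum_{x\in S}\mu(x)$. Then, $\Pr(\mathbb X\in S)=\mu(S)/\prod_i n_i$. The weighted count $\mu(S)$ is denoted $|S|_\Theta$ in [1].

**Theorem 1** *Assume (A1) and (A2). Let $S$ be an SLWP of width $W$ and let $\epsilon\in(0,1)$ be rational. A deterministic set-up that takes $O(\epsilon^{-1}m^3W\ln\mathcal T)$ time provides:*

*(i) an integer $Z$ with $\mu(S)\le Z\le(1+\epsilon)\mu(S)$;*

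*(ii) if $\mu(S)>0$, a sampler that returns a point $\widetilde{\mathbb X}\in S$ in worst-case time $O(m)$, such that, for all $x$,*
$$\frac{\Pr(\mathbb X=x\mid\mathbb X\in S)}{1+\epsilon}\le\Pr(\widetilde{\mathbb X}=x)\le(1+\epsilon)\Pr(\mathbb X=x\mid\mathbb X\in S).$$ □

**Set-up.** Let $\rho=1+\epsilon/(2m)$ and $v_i=(A_i,w_i)$. A state $z=(j,c)\in\mathbb Z^t\times\mathbb Z$ records partial sums of $Ax$ and $w^\intercal x$. Let $g_m(j,c)=1$ if $j\in B$ and $c\ge C$, and $g_m(j,c)=0$ otherwise. Thus, $g_m(j,\cdot)$ is a staircase with two steps if $j\in B$ and one step otherwise. For $i=m,\dots,1$, define
$$h_i(z)=\mu_i(0)\,g_i(z)+\mu_i(1)\,g_i(z+v_i),\qquad g_{i-1}(j,\cdot)=h_i(j,\cdot)^\flat. \tag{1}$$
The steps of $h_i(j,\cdot)$ are the nonempty sets $I\cap(I'-w_i)$, where $I$ is a step of $g_i(j,\cdot)$ and $I'$ is a step of $g_i(j+A_i,\cdot)$. The estimate is $Z=g_0(0,0)$.

**Sampler.** Start at $z=(0,0)$. For $i=1,\dots,m$, choose $y\in\{0,1\}$ with probability
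$$\pi_i(y\mid z)=\frac{\mu_i(y)\,g_i(z+yv_i)}{h_i(z)}, \tag{2}$$
set $\widetilde{\mathbb X}_i=y$, and move to $z+yv_i$. If $h_i(z)=0$, we let $\pi_i(y\mid z)=\frac12$, so that $\widetilde{\mathbb X}$ is defined for every instance.

**Lemma 2** *For every $x\in\{0,1\}^m$, there is an $R(x)\in[1,\rho^m]$ such that*
$$Z\,\Pr(\widetilde{\mathbb X}=x)=R(x)\,\mu(x)\,\mathbb 1_S(x). \tag{3}$$
*Specifically, $R(x)$ is the product of the ratios $g_{i-1}/h_i$ along the path of $x$, where $0/0$ is read as $1$.* □

In other words, the algorithm counts and samples exactly for the perturbed weights $R(x)\mu(x)$. Both error bounds of Theorem 1 are read off from (3). If an underestimate is wanted, as in [1, Corollary 1], then $Z/(1+\epsilon)$ lies between $(1-\epsilon)\mu(S)$ and $\mu(S)$.

### 3.1 Running times in terms of the constraint coefficients

**Corollary 1** *Under (A1) and (A2), the set-up is an FPTAS for the probability of an SLWP. For $\gamma\ge1$, conclusions (i) and (ii) of Theorem 1 hold with the following set-up times:*

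*(a) $O(\epsilon^{-1}m^{t+3}\gamma^t\ln\mathcal T)$, if $|A_{li}|\le\gamma$ for all $l$ and $i$;*

*(b) $O(\epsilon^{-1}m^{t+4}\gamma^t\ln\mathcal T)$, if $\max_iA_{li}-\min_iA_{li}\le\gamma$ for all $l$;*

*(c) $O(\epsilon^{-1}\theta m^3\ln\mathcal T)$, if the only low-weight constraint is $\sum_{i\le K_2}x_i-\sum_{i>K_2}x_i=\mathfrak b$, and $\theta=\min\{K_2-\mathfrak b,\ m-K_2+\mathfrak b\}\ge1$.* □

The first assertion is [1, Theorem 3]. Part (b) is [1, Theorem 4], with the time per sample reduced from $O(m+(m\gamma)^t)$ to $O(m)$. Part (c) gives [1, Theorem 2], whose bound has an additional nonnegative term. The remaining case $\theta\le0$ is trivial, since at most one binary point then satisfies the equation.

**Remark 1** Theorem 3 of [1] states no running time, but its proof reports the bound in (a) under the hypothesis of (b). That calculation counts $O(m\gamma)$ partial sums per row. The count is valid when the range of each row contains zero. In this case, (a) applies, and it also saves a factor of $m$ in the set-up for sampling. In general, the count can fail: a row with half its entries equal to $m$ and half equal to $m+1$ has $\gamma=1$ and $(m/2+1)^2$ subset sums. For such rows, we claim only (b).

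## 4 Exact sampling and probability estimation for a union of SLWPs

Since $R(x)$ can be computed while $x$ is drawn, one more coin flip removes the rounding error. The method of Karp, Luby, and Madras [11] then applies directly, without the error propagation of [1, Sect. 4.1].

Let $U=S_1\cup\dots\cup S_L$ be a union of SLWPs. Set up each $S_l$ with $\epsilon=\frac12$ to obtain $Z_l$ and $R_l$, and let $\bar Z=\sum_lZ_l$. A *trial* picks $l$ with probability $Z_l/\bar Z$ and draws $x$ from the sampler for $S_l$. It rejects $x$ if $x\in S_k$ for some $k<l$. Otherwise, it accepts $x$ with probability $1/R_l(x)$.

**Corollary 2** *Assume (A1), (A2), and $\mu(U)>0$. Each trial takes $O(Lm)$ time, and independent trials have the following properties.*

*(i) The first accepted point has exactly the law of $\mathbb X$ conditioned on $U$. The expected number of trials needed is at most $3L/2$.*

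*(ii) Let $\alpha,\delta\in(0,1)$, and let $Y$ be the number of acceptances in $N=\lceil5L\alpha^{-2}\ln(2/\delta)\rceil$ trials. With probability at least $1-\delta$, we have $|\bar ZY/N-\mu(U)|\le\alpha\mu(U)$.* □

The set-up here does not depend on $\alpha$ or $\delta$.

## 5 Conclusions

We derived the counting and sampling theorems of [1] from a local rounding rule and one identity. The rule bounds the size of the table and the time per sample. The identity gives both error guarantees, and it yields exact samples from unions of SLWPs of positive probability.

## A Proof of Lemma 1

The values of $h^\flat$ form a subsequence of those of $h$ that includes the last one. So, $h^\flat$ is a staircase with the same maximum. On a flat block with first value $u$ and last value $u'$, we have $h\le u'\le\rho u\le\rho h$. On other blocks, $h^\flat=h$.

Let $u_1,\dots,u_k$ be the last values of the blocks that are not flat, from left to right. Each exceeds $\rho$ times the first value of its block. Therefore, $u_1\ge1$ by integrality, and $u_{l+1}>\rho u_l$ by monotonicity. Since all values are at most $M$, it follows that $k\le\kappa$. There are at most $\lceil s/3\rceil$ blocks. Each contributes one step to $h^\flat$, and those that are not flat contribute at most two more. □

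## B Proof of Lemma 2

Let $r_i(z)=g_{i-1}(z)/h_i(z)$ if $h_i(z)>0$, and $r_i(z)=1$ otherwise. By Lemma 1, $r_i(z)\in[1,\rho]$. For all $z$ and $y$,
$$g_{i-1}(z)\,\pi_i(y\mid z)=r_i(z)\,\mu_i(y)\,g_i(z+yv_i). \tag{B.1}$$
If $h_i(z)>0$, this is (2). Otherwise, both sides vanish, the left by Lemma 1 and the right by (1).

Fix $x$ and let $z_i=\sum_{k\le i}x_kv_k$. Applying (B.1) for $i=1,\dots,m$ in turn gives
$$g_0(z_0)\prod_{i=1}^m\pi_i(x_i\mid z_{i-1})=\Big(\prod_{i=1}^m r_i(z_{i-1})\Big)\,\mu(x)\,g_m(z_m).$$
This is (3), because $g_0(z_0)=Z$ and $g_m(z_m)=\mathbb 1_S(x)$. □

## C Proof of Theorem 1

Since $\ln(1+u)\ge u/2$ on $[0,1]$, we have $\rho^m\le e^{\epsilon/2}\le1+\epsilon$ and $\ln\rho\ge\epsilon/(4m)$.

*Accuracy.* Summing (3) over $x$ gives $Z=\sum_{x\in S}R(x)\mu(x)$, which proves the bounds in (i). If $\mu(S)>0$, then (3) reads
$$\Pr(\widetilde{\mathbb X}=x)=\frac{R(x)}{Z/\mu(S)}\,\Pr(\mathbb X=x\mid\mathbb X\in S).$$
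The numerator and denominator both lie in $[1,1+\epsilon]$. This proves the bounds in (ii) and shows that $\widetilde{\mathbb X}\in S$.

*Set-up time.* Each stage of (1) multiplies the largest value by at most $\mathcal T$. So, Lemma 1 applies throughout with $M=\mathcal T^m$ and $\kappa=O(\epsilon^{-1}m^2\ln\mathcal T)$. Every $g_i(j,\cdot)$ has at most $6\kappa$ steps. This is clear for $i=m$. If it holds for $i$, then $h_i(j,\cdot)$ has at most $12\kappa$ steps, and $g_{i-1}(j,\cdot)$ has at most $4\kappa+2\kappa$. Thus, for each $(i,j)$, one merge of two sorted lists and one scan evaluate (1) in $O(\kappa)$ time.

Let $J_i$ be the set of $j\in\mathbb Z^t$ such that
$$\sum_{k\le i}\min\{A_{lk},0\}\le j_l\le\sum_{k\le i}\max\{A_{lk},0\}\qquad\forall l\in[t].$$
Then, $J_0=\{0\}$, $|J_i|\le W$, and $j\in J_{i-1}$ implies that $j$ and $j+A_i$ are in $J_i$. It therefore suffices to compute $g_i(j,\cdot)$ for $j\in J_i$, which takes $O(mW\kappa)$ time in total.

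*Sampling time.* During the set-up, link each step of $g_{i-1}(j,\cdot)$ to the at most three steps of $h_i(j,\cdot)$ that it covers. Link each step $I\cap(I'-w_i)$ of $h_i(j,\cdot)$ to $I$ and $I'$. Also, record the step of $g_0(0,\cdot)$ that contains $0$.

Suppose the sampler is at $(j,c)$ and holds the step of $g_{i-1}(j,\cdot)$ that contains $c$. Two comparisons find the step of $h_i(j,\cdot)$ that contains $c$. Its links supply the values needed in (2) and, for either choice of $y$, the step to hold next. Each stage thus takes $O(1)$ time. □

## D Proof of Corollary 1

By Definition 3, $W$ is polynomial in $m$. All values in the table are integers no larger than $\mathcal T^m$, and each finite left endpoint of a step is $C$ minus a subset sum of $w$. So, the set-up takes polynomial time in the bit model as well, and it is an FPTAS.

(a) Here, $W\le(1+m\gamma)^t$.

(b) Let $\beta_l=\min_iA_{li}$ and $A'_{li}=A_{li}-\beta_l\in[0,\gamma]$. Then, $Ax=A'x+\beta\sum_ix_i$. Append a row of ones to $A'$ and replace $B$ with $\{(j,k):j+k\beta\in B\}$. This describes the same set $S$ with width at most $(m+1)(1+m\gamma)^t$.

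(c) Replace $x_i$ with $1-x_i$ for $i>K_2$, and adjust $\mu_i$, $w$, and $C$ accordingly. The equation becomes $\sum_ix_i=k$, where $k=m-K_2+\mathfrak b$, and $\theta=\min\{k,m-k\}$. By downward induction in (1), $g_i(j,\cdot)$ is a single step of value zero unless $k-(m-i)\le j\le k$. Since $J_i=\{0,\dots,i\}$, we need only compute the staircases with
$$\max\{0,\ i-(m-k)\}\le j\le\min\{i,\ k\}.$$
There are at most $\theta+1$ of these for each $i$. So, $\theta+1$ replaces $W$ in Appendix C. □

## E Proof of Corollary 2

The sampler reads $g_{i-1}(z)$ and $h_i(z)$ at each stage, so it computes $R_l(x)$ in $O(m)$ time. Choosing $l$ and testing membership in the earlier sets take $O(Lm)$ time.

A point $x\in U$ can be accepted only through the first $S_l$ that contains it. If $Z_l=0$, then $\mu(x)=0$ and $x$ is never accepted. Otherwise, by (3), a trial draws and accepts $x$ with probability
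$$\frac{Z_l}{\bar Z}\cdot\frac{R_l(x)\mu(x)}{Z_l}\cdot\frac1{R_l(x)}=\frac{\mu(x)}{\bar Z}.$$
Hence, accepted points have the required law, and a trial accepts with probability $q=\mu(U)/\bar Z$. Since $Z_l\le\frac32\mu(S_l)\le\frac32\mu(U)$, we have $q\ge2/(3L)$. This proves (i).

For (ii), $Y$ is binomial with parameters $N$ and $q$. The Chernoff bound [13, Corollary 4.6] states that $\Pr(|Y-Nq|\ge\alpha Nq)\le2\exp(-\alpha^2Nq/3)$ for $\alpha\in(0,1)$. By the choice of $N$, the right-hand side is at most $\delta$. □
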